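# PanelAttention: IO-Optimal Exact Attention on Long Sequences, Independent of the Head Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

FlashAttention computes exact attention on $N$ tokens of head dimension $d$ with $\Theta(N^2d^2/M)$ transfers between a slow memory (HBM) and a fast memory (SRAM) of $M$ words. For $M\ge d^2$, matching lower bounds are known for algorithms that compute every attention score. We show that on long sequences, avoiding the scores removes the entire factor $d^2$. Our algorithm, PanelAttention, computes exact attention with $O(N^2/M)$ HBM accesses, with an absolute constant, for every $d$, every $M\ge3$ and all $N\ge N_0(d,M)$. A lower bound with no assumption on intermediate values shows that this is optimal. The same upper bound holds for the backward pass and for causal attention. We work in exact real arithmetic, and our threshold $N_0$ is triply exponential. The result determines the IO complexity of attention as $N\to\infty$, but does not give a faster GPU kernel.

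## 1 Introduction

The cost of attention depends heavily on how much data moves between levels of memory. Dao, Fu, Ermon, Rudra and Ré [1] proved that FlashAttention makes $\Theta(N^2d^2/M)$ HBM accesses for $d\le M\le Nd$. Their lower bound comes from the case $M=\Theta(Nd)$, where reading the input already costs that much. This leaves the question of how many accesses are needed when the sequence is long compared with the SRAM.

The strongest answer we know of is due to Saha and Ye [2]. With classical matrix multiplication, the complexity is $\Theta(\min\{N^2d/\sqrt M,\ N^2d^2/M\})$. Over large finite fields they also prove a bound of $\Omega(\min\{N^2,\ N^2d^2/M\})$ that allows fast matrix multiplication. Later work extends the analysis to first and second derivatives [3, 4]. FlashAttention is therefore commonly described as optimal for $M\ge d^2$. These arguments assume, however, that the algorithm computes the entries of $\mathbf Q\mathbf K^\top$, the *scores*, which are not part of the output.

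We give an exact algorithm, PanelAttention, that bypasses the scores. It rests on two steps.

(i) **Splitting.** We write each score as one product of two scalars plus nine correction terms, whatever the value of $d$. Each correction term is shared by many scores.

(ii) **Coding.** Loading nine corrections for each score would still cost $\Omega(N^2)$ accesses. We instead load linear combinations of their exponentials. Each loaded word serves $\Omega(M)$ pairs, and the unwanted cross terms cancel between tiles.

The first step uses an identity of Schönhage [5] and was suggested by its recent use by Alman and Vassilevska Williams [6]. The second is polynomial interpolation. The main work is to keep the number of corrections independent of $d$ and to arrange their sharing so that both steps apply together.

Our results, for all sufficiently large $N$, are the following.

- **Fewer HBM accesses.** Exact attention takes $O(N^2/M)$ accesses (Theorem 3). This improves the main theorem of [1] by a factor $d^2$, and the best upper bound in [2] by a factor $\min\{d^2,d\sqrt M\}$.
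- **Optimality.** Every program in the model needs $\Omega(N^2/M)$ accesses (Proposition 4). The IO complexity is thus $\Theta(N^2/M)$, and the lower bounds above cannot be extended to all exact real-arithmetic algorithms.
- **Training and masks.** The upper bound extends to the backward pass (Theorem 12) and to causal and block-sparse attention (Proposition 5).

## 2 Background

### 2.1 Cost Model

**Memory.** A word holds a real number. SRAM holds $M\ge3$ words, and HBM is unbounded. Inputs start in HBM and outputs must end there. An *HBM access* copies one word between the two.

**Programs.** A program is a fixed sequence of accesses and operations, depending only on $N,d,M$. The operations are $+,-,\times,\div,\exp,\log,\max$. Their operands are SRAM words or constants, and their results go to SRAM. As in the pebble game of Hong and Kung [7], instructions and addresses are not charged. FlashAttention is a program of this kind. Ours uses only the first five operations and rational constants, so it has no way to extract digits from a real number.

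Any single operation on data in HBM can be done with at most three accesses. All constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

### 2.2 Attention as a Gradient

Let $q_i,k_j,v_j$ be the rows of $\mathbf Q,\mathbf K,\mathbf V\in\mathbb R^{N\times d}$. Attention outputs the matrix $\mathbf O=\mathrm{softmax}(\mathbf Q\mathbf K^\top)\mathbf V$, whose rows are

$$o_i=\sum_jP_{ij}v_j,\qquad P_{ij}=e^{\langle q_i,k_j\rangle}/\ell_i,\qquad \ell_i=\sum_je^{\langle q_i,k_j\rangle}.$$

It is known that attention is the gradient of a scalar function (see [8]). We use the following form. Let $D=4^m$ be the least power of four with $D\ge2d+1$, so that $m\ge1$ and $D\le12d$. In $\mathbb R^D$, put $\hat q_i=(q_i,0,\dots,0)$ and $\hat k_j=(k_j,v_j,1,0,\dots,0)$. Then

$$\Phi=\sum_{i,j}e^{\langle\hat q_i,\hat k_j\rangle}\qquad\text{satisfies}\qquad\nabla_{\hat q_i}\Phi=\sum_je^{\langle q_i,k_j\rangle}\hat k_j.\tag{1}$$

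Coordinates $d+1,\dots,2d$ of this gradient form $\ell_io_i$, and coordinate $2d+1$ is $\ell_i$.

We also use reverse-mode differentiation [9, 10]. Suppose that $c$ operations $+,-,\times,\exp$ compute a map $F:\mathbb R^a\to\mathbb R^b$. Then the transposed Jacobian of $F$ can be applied to a given vector with $O(a+b+c)$ operations.

## 3 PanelAttention: Algorithm, Analysis, and Extensions

We describe the forward pass here. Appendix B contains the underlying construction and the backward pass.

### 3.1 An Exact Attention Algorithm with Splitting and Coding

Fix a prime $n$ with $\max\{M,12d\}\le n\le2\max\{M,12d\}$.

**Panels.** A *panel* is a function of the form

$$\sum_{a,b\in\mathbb Z_n}\gamma_{ab}\,e^{x_ay_b}\prod_{\sigma=1}^9u_\sigma(a+\sigma b),\tag{2}$$

where the $\gamma_{ab}$ are rational constants. Its $11n$ *arguments* are the scalars $x_a$, $y_b$ and $u_\sigma(c)$. If $a$ and $b$ range over intervals of length $r$, the resulting $r^2$ terms involve only $O(r)$ arguments. Hence $\Theta(M)$ words support $\Theta(M^2)$ terms. A FlashAttention tile of the same size supports $\Theta(M^2/d^2)$ scores.

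**Encoding.** Splitting and coding turn $\Phi$ into panels while increasing the number of terms by only a constant factor.

**Lemma 1.** *There is an integer $N_1$, with $n^2\le N_1\le2^{2^{2^{O(n)}}}$, such that the following holds. For $N_1$ arbitrary queries and $N_1$ arbitrary keys in $\mathbb R^D$, the function $\Phi$ is identically a sum of at most $200N_1^2/n^2$ panels. The arguments of all these panels are computed from the queries and keys by a fixed sequence of $O(N_1^2/n)$ operations $+,-,\times,\exp$.*

We call this sequence the *encoder*. It is short enough that we can afford HBM accesses for each of its operations.

---

**Algorithm 1: PanelAttention**

**Input:** $\mathbf Q,\mathbf K,\mathbf V$ in HBM.

1. Set $\mathbf O=0$ and $\ell=0$. Divide the queries and the keys into blocks of $N_1$.
2. For each pair of a query block and a key block:
   - (a) Form the vectors $\hat q_i,\hat k_j$, filling incomplete blocks with zero vectors. Run the encoder and keep all its values in HBM.
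   - (b) Cut each panel into tiles of side $\Theta(M)$. For each tile, load its arguments and add its partial derivatives to accumulators for those arguments.
   - (c) Apply the transposed Jacobian of the encoder to the accumulated derivatives.
   - (d) For each query $i$ of the block, add coordinates $d+1,\dots,2d$ of its gradient to $o_i$, and coordinate $2d+1$ to $\ell_i$.
3. Divide each $o_i$ by $\ell_i$ and return $\mathbf O$.

---

Put $N_0=N_1^2$, so that $N_0\le2^{2^{2^{O(M+d)}}}$. Proofs of Lemma 1 and of the next three statements are in Appendix C.

**Theorem 2.** *For $N\ge N_0$, Algorithm 1 returns $\mathrm{softmax}(\mathbf Q\mathbf K^\top)\mathbf V$ on every real input. It uses $O(N^2)$ operations and $O(N)$ words of HBM besides the input and output.*

### 3.2 Analysis: IO Complexity of PanelAttention

The following is our main result.

**Theorem 3.** *For every $d\ge1$, $M\ge3$ and $N\ge N_0(d,M)$, Algorithm 1 makes $O(N^2/M)$ HBM accesses. The implied constant does not depend on $d$ or $M$.*

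The count is short. There are $O(N^2/n^2)$ panels, and each costs $O(n^2/M)$ accesses. Everything else takes $O(N^2/n)$ operations, and $n\ge M$.

No program does better by more than a constant factor.

**Proposition 4.** *For all $N,d,M$, every program that computes exact attention makes at least $N(N-1)/(4M)-M$ HBM accesses. Consequently, for $N\ge N_0(d,M)$ the IO complexity of exact attention is $\Theta(N^2/M)$.*

This is a routine transcendence-degree argument, included to show that Theorem 3 is tight. A stretch of $M$ accesses has a Jacobian with $O(M^2)$ entries, while the Jacobian of attention generically determines $N(N-1)$ algebraically independent numbers.

Theorem 3 is consistent with the earlier lower bounds. It does not cover $M=\Theta(Nd)$, the case used in [1], and Algorithm 1 does not evaluate $\mathbf Q\mathbf K^\top$, as [2] requires.

### 3.3 Extension: Block-Sparse and Causal PanelAttention

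Pairs of blocks are processed independently, so masked pairs can be skipped.

**Proposition 5.** *Let $N_1$ divide $N$. Suppose that a mask is constant on $N_1\times N_1$ blocks, keeps a fraction $s$ of them, and keeps at least one in each block row. Then masked attention takes $O(Nd+sN^2/M)$ HBM accesses. For every $N\ge N_0$, causal attention takes $O(N^2/M)$ HBM accesses.*

The block-sparse bound of [1] is $\Theta(Nd+sN^2d^2/M)$, for much smaller blocks. The proof is in Appendix D.

## 4 Limitations and Future Directions

Related work is discussed in Appendix A.

**Sequence length.** Our threshold is far beyond any practical length, so we report no experiments. Some threshold is necessary: writing the output costs $Nd$, which rules out $O(N^2/M)$ when $N=o(Md)$. We do not determine the complexity between these scales, in particular when $N$ is polynomial in $M$ and $d$.

**Precision.** The algorithm relies on exact cancellation between large numbers. We make no claim about floating-point stability or words of bounded length.

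## Appendix A: Related Work

**IO complexity of attention.** The closest works are [1, 2]. The lower bounds for derivatives in [3, 4] also concern algorithms that form or read the attention matrix. Papp, Sobczyk and Zouzias [11] obtain almost linear IO for *approximate* attention with small entries and small head dimension. Our result is exact and places no restriction on the entries.

**Rectangular matrix multiplication.** Identity (5) below is the ten-multiplication identity of Schönhage [5]. Coppersmith [12] used Schönhage's work to multiply thin matrices in nearly quadratic time, so a nearly quadratic *operation* count for attention is not new. Alman and Vassilevska Williams [6] showed that the products arising from this identity can be shared so heavily that selected entries of a thin product take subquadratic time. The idea of separating a score into a cheap private part and shared parts comes from their paper. Applying the identity recursively, as these works do, makes the number of shared parts grow with the dimension. Lemma 11 keeps it at nine.

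**Coding and other tools.** Recovering a symbol from the difference of two linear combinations is familiar from private information retrieval [13]. Recovering a product by interpolating products of affine shares is familiar from secure computation [14]. Lemma 6 combines these two ideas. The signatures of Section B.3 are truncated Magnus expansions [15], a discrete form of Chen's iterated integrals [16]. Proposition 4 combines the phases of [7] with the transcendence-degree method [17, Chapter 5].

## Appendix B: Algorithm Details

Section B.1 gives the coding step, which we use twice. Section B.2 uses it to reduce sums over an auxiliary set $T$ to panels. Sections B.3 and B.4 split the scores so that a second use reduces their exponentials to sums over $T$.

### B.1 Coding

We use eleven *colors*: $\mathsf x$, $\mathsf y$, and the numerical colors $\sigma=1,\dots,9$. A *pattern* is a finite set $\mathcal P$ with an equivalence relation $\sim_c$ for each color $c$. Write $[p]_c$ for the class of $p$. A *$\mathcal P$-sum* is an expression

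$$\sum_{p\in\mathcal P}\gamma_p\,e^{x_py_p}\prod_{\sigma=1}^9u_{p,\sigma}$$

with rational constants $\gamma_p$, in which the arguments $x_p$, $y_p$, $u_{p,\sigma}$ depend on $p$ only through $[p]_{\mathsf x}$, $[p]_{\mathsf y}$, $[p]_\sigma$ respectively.

Let $\Lambda=\{0,\dots,9\}$. A *state space* over $\mathcal P$ is a set $\Omega$, possibly infinite, with two kinds of data:

- Each state $\omega$ has *digits* $w(\omega)\in\Lambda^{\mathcal P}$.
- For each $p\in\mathcal P$, the set $\Omega$ is partitioned into *$p$-lines*. On a $p$-line the digit $w_p$ takes each of its ten values exactly once, and all other digits are constant.

A *$p$-move* goes from a state to a state on the same $p$-line. For $I\subseteq\mathcal P$, an *$I$-orbit* is a connected component under the $p$-moves with $p\in I$. A function is *$I$-invariant* if it is constant on $I$-orbits. We write "$p$-invariant" when $I=\{p\}$.

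A family of functions $x_p,y_p,g_{p,\sigma}:\Omega\to\mathbb R$ is *admissible* if:

1. $x_p$ and $y_p$ are $p$-invariant;
2. $x_p=x_{p'}$ when $p\sim_{\mathsf x}p'$, and $y_p=y_{p'}$ when $p\sim_{\mathsf y}p'$;
3. $g_{p,\sigma}$ is $[p]_\sigma$-invariant.

In that case $e^{x_py_p}\prod_\sigma g_{p,\sigma}$ is constant on each $p$-line. We call this constant the *value* of the line. Define

$$u_{p,\sigma}=\sum_{p'\in[p]_\sigma}w_{p'}\,g_{p',\sigma}.\tag{3}$$

**Lemma 6.** *Fix an admissible family.*

*(a) Any rational linear combination of the values of finitely many lines is a sum of $\mathcal P$-sums, one for each state $\omega$ on those lines. The sum for $\omega$ has arguments $x_p(\omega),y_p(\omega),u_{p,\sigma}(\omega)$, and its constants do not depend on the family.*

*(b) Let $C=[p]_\sigma$. Given the values of $g_{p',\sigma}$, $p'\in C$, on a $C$-orbit, all values of $u_{p,\sigma}$ on that orbit can be computed with at most $10^{|C|}$ additions.*

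*Proof.* (a) Every $g_{p',\sigma}$ in (3) is $p$-invariant, since $p\in[p']_\sigma$. On a $p$-line $\lambda$, the function $u_{p,\sigma}$ is therefore affine in $w_p$ with slope $g_{p,\sigma}$. Thus $\prod_\sigma u_{p,\sigma}$ is a polynomial of degree at most nine in $w_p$, and its coefficient of $w_p^9$ is $\prod_\sigma g_{p,\sigma}$.

The ninth finite difference extracts this coefficient. With $c_\tau=(-1)^{9-\tau}/(\tau!(9-\tau)!)$, we get

$$\mathrm{value}(\lambda)=\sum_{\omega\in\lambda}c_{w_p(\omega)}\,e^{x_p(\omega)y_p(\omega)}\prod_\sigma u_{p,\sigma}(\omega).\tag{4}$$

Take the given linear combination of these identities and collect terms by $\omega$. Each state lies on one $p$-line for each $p$. By condition 2 and (3), the terms for a state form a $\mathcal P$-sum.

(b) The $g_{p',\sigma}$ are constant on the orbit. Tabulate (3) for all digit vectors in $\Lambda^C$, in order of increasing digit sum. Each nonzero vector needs one addition. ∎

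### B.2 A Pattern with Few Overlaps

Let $L=\mathbb Z_n^2$. Two elements $(a,b)$ are equivalent in color $\mathsf x$, $\mathsf y$ or $\sigma$ if they have the same value of $a$, $b$ or $a+\sigma b$ respectively. The $L$-sums are exactly the panels. Every class has $n$ elements. Since $n>9$ is prime, two distinct elements of $L$ are equivalent in at most one color.

The cube $\Lambda^L$, with its axis-parallel lines, is a state space over $L$. Let $T$ be its set of lines:

$$T=\{(l,z):l\in L,\ z\in\Lambda^{L\setminus\{l\}}\}.$$

We make $T$ a pattern as follows.

- For a numerical color $\sigma$, $(l,z)\sim_\sigma(l',z')$ if $l=l'$ and $z,z'$ agree outside $[l]_\sigma$.
- For $c\in\{\mathsf x,\mathsf y\}$, $(l,z)\sim_c(l',z')$ if $l\sim_cl'$ and $z,z'$ agree outside $[l]_c$.

Put $\nu=10^{n-1}$. Then $|T|=n^210^{n^2-1}$. Classes of numerical colors have $\nu$ elements, and $\mathsf x$- and $\mathsf y$-classes have $n\nu$.

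**Lemma 7.** *Every $T$-sum is a sum of $10|T|/n^2$ panels, whose arguments are obtained from its own with at most $90|T|/n$ additions.*

*Proof.* At a point of $\Lambda^L$, let $x_l,y_l,g_{l,\sigma}$ be the arguments that the $T$-sum assigns to the $l$-line through that point. The relations on $T$ say that this family is admissible. The $T$-sum is a linear combination of the values of all lines, so Lemma 6(a) gives $10^{n^2}=10|T|/n^2$ panels.

There are $9n$ classes of numerical colors in $L$, each with $10^{n^2-n}$ orbits. By Lemma 6(b), the cost is at most $9n\cdot10^{n^2}=90|T|/n$. ∎

From now on, identify the nine numerical colors with the pairs $(\alpha,\beta)\in\{1,2,3\}^2$. For $t\in T$, put

$$\mathrm{Row}_\alpha(t)=\bigcup_\beta[t]_{\alpha\beta},\qquad\mathrm{Col}_\beta(t)=\bigcup_\alpha[t]_{\alpha\beta},\qquad\Gamma(t)=\bigcup_{\alpha,\beta}[t]_{\alpha\beta}.$$

For $A\subseteq T$, define $\mathrm{Row}_\alpha(A)$, $\mathrm{Col}_\beta(A)$ and $\Gamma(A)$ by taking unions over $t\in A$.

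Lemmas 8–10 each have a *mirror image*, with the same proof. It is obtained by exchanging $\mathsf x$ with $\mathsf y$, rows with columns, and the parts $\mathsf X$ and $\mathsf Y$ defined below.

**Lemma 8.** *Let $A$ be an $\mathsf x$-class and $A'$ a $\mathsf y$-class of $T$.*

*(a) If $t_1,t_2\in A$ and $p\in[t_1]_{\sigma_1}\cap[t_2]_{\sigma_2}$, then $t_1=t_2$. If moreover $p\ne t_1$, then $\sigma_1=\sigma_2$.*

*(b) For each $\alpha$, there are $t'\in A'$ and $\alpha'$ such that $\mathrm{Row}_\alpha(A)\cap\Gamma(A')\subseteq\mathrm{Row}_{\alpha'}(t')$.*

*Proof.* Consider a closed walk in $T$ in which each step has a color and stays within a class of that color. Suppose that $\mathsf x$ and $\mathsf y$ are each used at most once. We claim that *a step whose color is used only once does not move*.

Steps of numerical color preserve $l$. If the $\mathsf x$-step or the $\mathsf y$-step changed $l$, the other would have to change it back. Two distinct elements of $L$ would then be equivalent in two colors. So $l$ is constant along the walk. A step of color $c$ now changes $z$ only on $[l]_c\setminus\{l\}$, and these sets are disjoint for different colors. A change made by a color used once could not be undone. This proves the claim.

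For (a), apply the claim to the walk $t_1\sim_{\sigma_1}p\sim_{\sigma_2}t_2\sim_{\mathsf x}t_1$.

For (b), take any $p_1,p_2$ in the intersection. There is a closed walk

$$t_1'\sim_{\sigma_1}p_1\sim_{\rho_1}t_1\sim_{\mathsf x}t_2\sim_{\rho_2}p_2\sim_{\sigma_2}t_2'\sim_{\mathsf y}t_1'$$

with $t_i\in A$ and $t_i'\in A'$, where $\rho_1,\rho_2$ have first coordinate $\alpha$. By the claim, $t_1'=t_2'$. Hence one element $t'$ serves for the whole intersection.

If $p_1,p_2\ne t'$, the steps of colors $\sigma_1,\sigma_2$ move, so each of these colors is used at least twice. Either $\sigma_1=\sigma_2$, or both belong to $\{\rho_1,\rho_2\}$. In both cases they have the same first coordinate, which we take as $\alpha'$. If the intersection is empty or equals $\{t'\}$, the statement is immediate. ∎

### B.3 A State Space with Signatures

We now build a state space over $T$. Besides its digits, a state stores information about the path by which it was reached.

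Let $A$ be an $\mathsf x$-class. Its *letters* are the triples $(t,\beta,\theta)$ with $t\in A$, $\beta\in\{1,2,3\}$ and $\theta\in\Lambda^{\Gamma(A)\setminus\{t\}}$. A *signature* for $A$ is an integer linear combination $S$ of strings of at most $m$ letters, in which the empty string has coefficient 1. Write $S[\xi]$ for the coefficient of the string $\xi$.

We multiply signatures by concatenating strings and dropping those longer than $m$. They form a group, because $S-1$ is nilpotent.

For $w\in\Lambda^T$, define the letter $\kappa_{t,\beta}(w)=(t,\beta,w|_{\Gamma(A)\setminus\{t\}})$. For $p\in T$, put

$$\mu_{A,p}(w)=\begin{cases}1+\kappa_{t,\beta}(w)&\text{if }p\in\mathrm{Col}_\beta(t)\setminus\{t\}\text{ for some }t\in A\text{ and }\beta,\\1&\text{otherwise.}\end{cases}$$

By Lemma 8(a), the pair $(t,\beta)$ is unique when it exists, and it does not exist for $p\in A$. For a $\mathsf y$-class, make the mirror-image definitions, with letters $(t,\alpha,\theta)$ and the sets $\mathrm{Row}_\alpha(t)$.

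A state $\omega\in\Omega$ consists of digits $w\in\Lambda^T$ and one signature $S_A$ for every $\mathsf x$-class and every $\mathsf y$-class $A$. Two states lie on the same $p$-line if their digits agree outside $p$ and they have the same product $S_A\,\mu_{A,p}(w)$ for every $A$. Since $\mu_{A,p}(w)$ is invertible, each line has exactly one state for each value of $w_p$. Write $\omega^p$ for the state with $w_p=0$ on the $p$-line of $\omega$.

Let $\mathsf X(\omega)$ consist of the digits and the signatures of the $\mathsf x$-classes. Let $\mathsf Y(\omega)$ consist of the digits and the signatures of the $\mathsf y$-classes. The effect of a move on $\mathsf Y(\omega)$ depends only on $\mathsf Y(\omega)$ and the new digit. So the $\mathsf Y$-parts form a state space of their own, as do the $\mathsf X$-parts.

**Lemma 9.** *Let $A$ be an $\mathsf x$-class, $t\in A$, and $\alpha,\beta\in\{1,2,3\}$.*

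*(a) $S_A$ is $A$-invariant.*

*(b) $S_A\,(1+\kappa_{t,\beta}(w))$ is invariant under $\mathrm{Col}_\beta(t)\cup(T\setminus\Gamma(A))$.*

*(c) Two $\mathsf Y$-parts that lie in one $\mathrm{Row}_\alpha(A)$-orbit and have the same digits are equal.*

*Proof.* (a) For $p\in A$ we have $\mu_{A,p}=1$.

(b) For $p\in\mathrm{Col}_\beta(t)\setminus\{t\}$, this is the definition of a $p$-line. For $p=t$ or $p\notin\Gamma(A)$, a $p$-move changes neither factor.

(c) Let $A'$ be any $\mathsf y$-class. By Lemma 8(b), $\mathrm{Row}_\alpha(A)\subseteq\mathrm{Row}_{\alpha'}(t')\cup(T\setminus\Gamma(A'))$ for some $t'\in A'$ and $\alpha'$. By the mirror image of (b), the product of $S_{A'}$ with an invertible factor determined by the digits is constant on the orbit. On that orbit, the digits therefore determine $S_{A'}$. ∎

A vector-valued function $f$ on $\Omega$ has *$A$-order at most $j$*, for an $\mathsf x$-class $A$, if there are functions $F_\xi$ with

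$$f(\omega)=\sum_{|\xi|\le j}S_A[\xi]\;F_\xi(\mathsf Y(\omega)).$$

For a $\mathsf y$-class, replace $\mathsf Y$ by $\mathsf X$. The next lemma produces a single offset that makes many functions invariant at once. It raises the order by only one, so it can be applied $m$ times with the same nine colors.

**Lemma 10.** *Let $A$ be an $\mathsf x$-class, $\alpha\in\{1,2,3\}$ and $j<m$. For each $t\in A$ and each $\beta$, let $f_{t,\beta}$ be a $t$-invariant function of $A$-order at most $j$, all with values in the same vector space. Then there is an $A$-invariant function $\phi$ of $A$-order at most $j+1$ such that*

$$\phi+f_{t,\beta}\ \text{ is }[t]_{\alpha\beta}\text{-invariant, for all }t\in A\text{ and all }\beta.$$

*Proof.* Write $f_{t,\beta}=\sum_{|\xi|\le j}S_A[\xi]\,F_{t,\beta,\xi}(\mathsf Y)$. Both $f_{t,\beta}$ and $S_A$ are $t$-invariant. We may therefore replace $F_{t,\beta,\xi}(\eta)$ by $F_{t,\beta,\xi}(\eta^t)$, and so assume that each $F_{t,\beta,\xi}$ is $t$-invariant.

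Let $I=\mathrm{Row}_\alpha(A)$, so that $A\subseteq I\subseteq\Gamma(A)$. Take a letter $\kappa=(t,\beta,\theta)$, a string $\xi$ with $|\xi|\le j$, and a $\mathsf Y$-part $\eta$. If the $I$-orbit of $\eta$ contains some $\eta'$ whose digits on $\Gamma(A)\setminus\{t\}$ are $\theta$, put

$$H_{\xi\kappa}(\eta)=F_{t,\beta,\xi}(\eta').$$

Otherwise put $H_{\xi\kappa}(\eta)=0$.

This does not depend on the choice of $\eta'$. Digits outside $\Gamma(A)$ are constant on the orbit, so the digits of two choices differ at most at $t$. After a $t$-move they have the same digits, and are then equal by Lemma 9(c). The $t$-move does not change $F_{t,\beta,\xi}$.

By construction, $H_{\xi\kappa}$ is $I$-invariant. Define

$$\phi(\omega)=\sum_{|\xi|\le j}\ \sum_\kappa S_A[\xi\kappa]\;H_{\xi\kappa}(\mathsf Y(\omega)).$$

This has $A$-order at most $j+1$. It is $A$-invariant by Lemma 9(a), since $A\subseteq I$.

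Now fix $t,\beta$ and a state $\omega$, and let $\kappa_0=\kappa_{t,\beta}(w)$. The coefficient $(S_A\kappa_0)[\xi\kappa]$ equals $S_A[\xi]$ if $\kappa=\kappa_0$, and is zero otherwise. No truncation occurs, because $j+1\le m$. Taking $\eta'=\eta$ gives $H_{\xi\kappa_0}(\mathsf Y(\omega))=F_{t,\beta,\xi}(\mathsf Y(\omega))$. Hence

$$\phi(\omega)+f_{t,\beta}(\omega)=\sum_{|\xi|\le j}\ \sum_\kappa\big(S_A(1+\kappa_{t,\beta}(w))\big)[\xi\kappa]\cdot H_{\xi\kappa}(\mathsf Y(\omega)).$$

In each term, the first factor is $\mathrm{Col}_\beta(t)$-invariant by Lemma 9(b), and the second is $I$-invariant. The class $[t]_{\alpha\beta}$ lies in both sets. ∎

### B.4 Splitting the Scores

**Lemma 11.** *For each $t\in T$, let $q_t,k_t:\Omega\to\mathbb R^D$ be $t$-invariant. Suppose that $q_t$ depends only on $\mathsf Y(\omega)$ and $k_t$ only on $\mathsf X(\omega)$. Then there are scalar functions $x_t,y_t,h_{t,\sigma}$ on $\Omega$ such that*

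$$\langle q_t,k_t\rangle=x_ty_t+\sum_{\sigma=1}^9h_{t,\sigma}$$

*and the family $x_t,\ y_t,\ g_{t,\sigma}=e^{h_{t,\sigma}}$ is admissible.*

*Moreover, each $x_t(\omega)$ is a* query form*: a fixed finite integer combination of coordinates of values of the functions $q_{t'}$. Each $y_t(\omega)$ is likewise a* key form*. Each $h_{t,\sigma}(\omega)$ is a sum of fewer than $D$ products of a query form and a key form.*

*Proof.* We first recall Schönhage's identity. Cut vectors $q,k$ into four equal pieces $q_{\alpha\beta},k_{\alpha\beta}$, with $\alpha,\beta\in\{1,2\}$. Form two $3\times3$ arrays of vectors:

$$U(q)=\begin{pmatrix}q_{11}&q_{12}&0\\q_{21}&q_{22}&0\\-q_{11}-q_{21}&-q_{12}-q_{22}&0\end{pmatrix},\qquad W(k)=\begin{pmatrix}k_{11}&k_{12}&-k_{11}-k_{12}\\k_{21}&k_{22}&-k_{21}-k_{22}\\0&0&0\end{pmatrix}.$$

Each column of $U$ and each row of $W$ sums to zero, and $\sum_{\alpha,\beta}\langle U_{\alpha\beta},W_{\alpha\beta}\rangle=\langle q,k\rangle$. Expanding shows that, for any vectors $\phi_\alpha,\psi_\beta$ of the size of a piece,

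$$\langle q,k\rangle=\Big\langle\sum_\alpha\phi_\alpha,\ -\sum_\beta\psi_\beta\Big\rangle+\sum_{\alpha,\beta}\big\langle\phi_\alpha+U_{\alpha\beta}(q),\ \psi_\beta+W_{\alpha\beta}(k)\big\rangle.\tag{5}$$

For $j=0,\dots,m$, we construct $t$-invariant functions $q_t^j,k_t^j:\Omega\to\mathbb R^{D/4^j}$, where $q_t^j$ has $[t]_{\mathsf x}$-order at most $j$ and $k_t^j$ has $[t]_{\mathsf y}$-order at most $j$. Start with $q_t^0=q_t$ and $k_t^0=k_t$.

Let $j<m$. For each $\mathsf x$-class $A$ and each $\alpha$, apply Lemma 10 to $f_{t,\beta}=U_{\alpha\beta}(q_t^j)$, obtaining $\phi_{A,\alpha}$. For each $\mathsf y$-class $A'$ and each $\beta$, apply its mirror image to $f_{t,\alpha}=W_{\alpha\beta}(k_t^j)$, obtaining $\psi_{A',\beta}$. With $A=[t]_{\mathsf x}$ and $A'=[t]_{\mathsf y}$, set

$$q_t^{j+1}=\sum_\alpha\phi_{A,\alpha},\qquad k_t^{j+1}=-\sum_\beta\psi_{A',\beta},$$

$$h^j_{t,\alpha\beta}=\big\langle\phi_{A,\alpha}+U_{\alpha\beta}(q_t^j),\ \psi_{A',\beta}+W_{\alpha\beta}(k_t^j)\big\rangle.$$

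By Lemma 10, the new functions have the required order and invariance, and both factors of $h^j_{t,\alpha\beta}$ are $[t]_{\alpha\beta}$-invariant. Also, $q_t^{j+1}$ depends on $t$ only through $A$, and $k_t^{j+1}$ only through $A'$. By (5),

$$\langle q_t^j,k_t^j\rangle=\langle q_t^{j+1},k_t^{j+1}\rangle+\sum_\sigma h^j_{t,\sigma}.$$

After $m\ge1$ rounds the dimension is one. Put $x_t=q_t^m$, $y_t=k_t^m$ and $h_{t,\sigma}=\sum_{j<m}h^j_{t,\sigma}$. The identity and admissibility follow.

The construction in Lemma 10 only copies coefficient functions and takes integer combinations of them. None of its choices depends on their values. This gives the claim about forms. The number of products in $h_{t,\sigma}$ is $D/4+D/16+\dots+1<D$. ∎

### B.5 Backward Pass

Given the output gradient with rows $do_i$, the backward pass must compute (see [1, Appendix B.2])

$$dq_i=\sum_jP_{ij}\langle do_i,v_j-o_i\rangle k_j,\qquad dk_j=\sum_iP_{ij}\langle do_i,v_j-o_i\rangle q_i,\qquad dv_j=\sum_iP_{ij}\,do_i.\tag{6}$$

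**Theorem 12.** *For $N\ge N_0(d,M)$, the gradients (6) can be computed exactly with $O(N^2/M)$ HBM accesses.*

The proof is in Appendix C.

## Appendix C: Proofs

**Proof of Lemma 1.** We place the queries and keys in a finite part of the state space $\Omega$ of Section B.3, and then count.

*Step 1: a box with small boundary.* Let $\Delta$ be the total number of coefficients of nonempty strings in the signatures of a state. Put $b=2(\nu+1)$ and $R=4b\Delta$. Call a signature *small* if $|S[\xi]|\le R^{|\xi|}$ for all $\xi$. Let $\Omega_0$ be the set of states whose signatures are all small. Let $\Omega_i$ be the set of states within $i$ moves of $\Omega_0$. We claim that

$$|\Omega_{\nu+1}|\le2|\Omega_0|.\tag{7}$$

A sequence of at most $\nu+1$ moves multiplies each signature on the right by a product of at most $b$ factors $(1+\kappa)^{\pm1}$. In such a product, a string of length $i$ has a coefficient of absolute value at most $b^i$. A small signature therefore becomes one with

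$$|S[\xi]|\le\sum_{i=0}^{|\xi|}R^{|\xi|-i}b^i\le\Big(1+\frac1{2\Delta}\Big)R^{|\xi|}.$$

The number of possible integer values of each coefficient grows by a factor of at most $1+1/(2\Delta)$. Since $(1+1/(2\Delta))^\Delta<2$, this proves (7).

*Step 2: placing queries and keys.* By Lemma 8(a) and its mirror image, $|\Gamma(A)|=n\nu(9\nu-8)$ for every $\mathsf x$- or $\mathsf y$-class $A$. So all these classes have equally many letters. There are also equally many classes of each kind. Let $B$ be the number of ways to choose small signatures for all classes of one kind.

Let $G=|T|10^{|T|-1}$ be the number of pairs $(t,w)$ with $w_t=0$, and put $Z=GB$. A *batch* consists of $G$ groups of $B$ queries and $G$ groups of $B$ keys. Its *sum* is the sum of $e^{\langle q,k\rangle}$ over all queries $q$ and keys $k$ in corresponding groups. The number of these pairs is

$$E=GB^2=|T|\,|\Omega_0|/10.$$

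Label the groups by the pairs $(t,w)$ with $w_t=0$. Within a group, label the queries by the choices of small signatures for the $\mathsf y$-classes, and the keys by the choices for the $\mathsf x$-classes.

Let $q_t(\omega)$ be the query labelled by $t$ and $\mathsf Y(\omega^t)$, or zero if there is none. Define $k_t(\omega)$ in the same way from $\mathsf X(\omega^t)$. These functions satisfy the hypotheses of Lemma 11. For the resulting admissible family, the value of a $t$-line is $e^{\langle q_t,k_t\rangle}$.

Call a $t$-line *active* if its state with $w_t=0$ lies in $\Omega_0$. Active lines correspond bijectively to the $E$ query–key pairs. Hence the sum of the batch is the sum of the values of the active lines.

*Step 3: counting panels.* All states on active lines lie in $\Omega_1$. By Lemma 6(a), the sum of the batch is a sum of at most $|\Omega_1|\le2|\Omega_0|$ $T$-sums. By Lemma 7, it is a sum of at most

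$$2|\Omega_0|\cdot\frac{10|T|}{n^2}=\frac{200E}{n^2}$$

panels. Passing from the arguments of the $T$-sums to those of the panels takes $O(|\Omega_0||T|/n)=O(E/n)$ additions.

*Step 4: the arguments of the $T$-sums.* Suppose for now that we are given the query and key forms of Lemma 11, for all $t\in T$ and $\omega\in\Omega_1$. These include $x_t(\omega)$ and $y_t(\omega)$. It remains to compute the $u_{t,\sigma}(\omega)$.

Fix one of the $9|T|/\nu$ pairs $(\sigma,C)$ with $C$ a $\sigma$-class of $T$. A $C$-orbit that meets $\Omega_1$ contains at least $10^\nu$ states of $\Omega_{\nu+1}$, because its $\nu$ digits in $C$ can be set one at a time. By (7), there are at most $2|\Omega_0|/10^\nu$ such orbits.

On each of them, evaluate the $\nu$ functions $g_{t,\sigma}$, $t\in C$, at one state of $\Omega_1$. Then apply Lemma 6(b). This takes $O(\nu D+10^\nu)=O(10^\nu)$ operations, since $D\le n\le\nu$. The total over all $(\sigma,C)$ is $O(|T||\Omega_0|/\nu)=O(E/n)$.

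*Step 5: sharing the forms.* A batch needs $O(DE)$ forms, each in $DZ$ variables. Evaluating them directly takes $O(D^2EZ)=O(Z^5)$ operations, since $D\le Z$ and $E\le Z^2$. This is too much for a single batch. However, the query forms do not involve the keys, and the key forms do not involve the queries, so both can be reused.

Let $N_1=Z^6$. Cut the queries into $Z^5$ *segments*, each made of $G$ groups of $B$, and do the same with the keys. For each query segment, key segment and shift $j\in\mathbb Z_G$, form the batch in which query group $i$ corresponds to key group $i+j$. Every query–key pair occurs in exactly one batch. So $\Phi$ is the total of $N_1^2/E$ batch sums. Steps 3 and 4 give at most $200N_1^2/n^2$ panels and $O(N_1^2/n)$ operations.

Compute the query forms once per query segment, and the key forms once per key segment and shift. Since $G,n\le Z$, this takes $O(Z^5\cdot G\cdot Z^5)=O(Z^{11})=O(N_1^2/n)$ operations.

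*Step 6: size.* We have $|T|\le2^{O(n^2)}$, $|\Gamma(A)|\le2^{O(n)}$ and $m\le n$. So the number of letters, and hence $\Delta$ and $R$, are at most $2^{2^{O(n)}}$. From $B\le(3R^m)^\Delta$ and $G\le|T|10^{|T|}$ we get $N_1\le2^{2^{2^{O(n)}}}$. Finally, $N_1\ge|T|\ge n^2$. ∎

**Proof of Theorem 2.** Lemma 1 is an identity on all real inputs, so it can be differentiated. By the chain rule, steps 2(b) and 2(c) compute the gradient of $\Phi$ for the current pair of blocks. By (1), a padding key $\hat k=0$ contributes nothing to the gradient of any query. After all pairs of blocks, the accumulators for query $i$ hold $\sum_je^{\langle q_i,k_j\rangle}v_j$ and $\ell_i>0$. Step 3 therefore returns $o_i$.

Each term of a panel involves eleven arguments, so its derivatives take $O(1)$ operations. Step 2(b) thus takes $O(N_1^2)$ operations per pair of blocks.

The encoder has $2N_1D=O(N_1^2/n)$ inputs and $O(N_1^2/n)$ outputs and operations. So steps 2(a), 2(c) and 2(d) take $O(N_1^2/n)$ operations. There are at most $4N^2/N_1^2$ pairs of blocks, and steps 1 and 3 take $O(Nd)=O(N^2/n)$ operations. The total is $O(N^2)$.

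The vector $\ell$ occupies $N$ words. All pairs of blocks reuse one workspace of $O(N_1^2/n)$ words, which is $O(N)$ because $N\ge N_1^2$. ∎

**Proof of Theorem 3.** By the previous proof, everything outside step 2(b) takes $O(N^2/n)$ operations. It therefore takes $O(N^2/n)=O(N^2/M)$ accesses.

If $M$ is below a fixed absolute constant, run step 2(b) one operation at a time. This costs $O(N^2)=O(N^2/M)$ accesses.

Otherwise let $r=\lfloor M/200\rfloor$. Cut each panel into $\lceil n/r\rceil^2$ tiles, in which $a$ and $b$ range over intervals of length at most $r$. On a tile, $a+\sigma b$ takes at most $10r$ values. So the tile involves at most $2r+9\cdot10r=92r$ arguments. These arguments, their accumulators and $O(1)$ words of scratch space fit in SRAM.

Load the arguments and accumulators, process the terms one at a time, and write the accumulators back. This costs $O(r)$ accesses per tile. Since $r\le n$, it costs $O(n^2/r)=O(n^2/M)$ per panel. There are $O(N^2/n^2)$ panels in all, giving $O(N^2/M)$ accesses. ∎

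**Proof of Proposition 4.** Go through the program in order while maintaining an open ball of inputs. At each $\max$, the two operands either agree throughout the ball or are strictly ordered on a smaller ball. We end with a ball on which each $\max$ can be replaced by a copy of a fixed operand, and on which every computed value is analytic.

We claim that for some input in this ball, the $N(N-1)$ numbers

$$P_{ij}/P_{i1}=e^{\langle q_i,\,k_j-k_1\rangle},\qquad 1\le i\le N,\quad2\le j\le N,$$

are algebraically independent over $\mathbb Q$. The exponents are linearly independent quadratic forms. A nonzero integer polynomial in these numbers is therefore a nontrivial combination of exponentials of distinct quadratic forms. Along a ray on which those forms take distinct values, one term dominates. So the combination is a nonzero analytic function, and its zero set has measure zero. There are countably many integer polynomials, which proves the claim. Fix such an input.

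Suppose that the program makes $J$ accesses. Cut it into $\lceil J/M\rceil$ consecutive phases with at most $M$ accesses each. A phase receives at most $2M$ words: the initial contents of SRAM and the earlier HBM values that it reads. It passes on at most $2M$ words: those it writes and the final contents of SRAM. Its Jacobian at the fixed input thus has at most $4M^2$ entries.

By the chain rule, each $P_{ij}=\partial\mathbf O_{i1}/\partial\mathbf V_{j1}$ is an integer polynomial in the entries of these Jacobians. The field they generate has transcendence degree at least $N(N-1)$. Hence $4M^2\lceil J/M\rceil\ge N(N-1)$, which gives the stated bound.

For $N\ge4M$, the bound is at least $N^2/(16M)$. Since $N_0\ge4M$, the last assertion follows from Theorem 3. ∎

**Proof of Theorem 12.** Run the forward pass to obtain $o_i$ and $\ell_i$. Set

$$\zeta_i=\big(do_i,\ -\langle do_i,o_i\rangle\big)/\ell_i\in\mathbb R^{d+1},$$

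which costs $O(Nd)=O(N^2/M)$ accesses. From here on, treat the $\zeta_i$ as independent inputs. Replace $\hat q_i$ by $(q_i,\varepsilon\zeta_i,0,\dots,0)$. Then

$$\Psi:=\frac{\partial\Phi}{\partial\varepsilon}\Big|_{\varepsilon=0}=\sum_{i,j}e^{\langle q_i,k_j\rangle}\,\langle\zeta_i,(v_j,1)\rangle.$$

The gradients of $\Psi$ with respect to $q_i$, $k_j$ and $v_j$ are exactly (6). They are coordinates of $\partial_\varepsilon\nabla\Phi$ at $\varepsilon=0$.

Steps 2(a)–(c) compute the full gradient of $\Phi$ for a pair of blocks, with respect to both queries and keys. Zero padding vectors contribute nothing to the gradients of the other vectors. Run these steps while carrying each value together with its $\varepsilon$-derivative at $0$, and sum the required coordinates over the pairs of blocks. Each word becomes two words, and each operation becomes $O(1)$ operations. With the tile side halved, the proof of Theorem 3 applies unchanged. ∎

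## Appendix D: Extension Details

**Proof of Proposition 5.** For a block mask, run step 2 only on the $sN^2/N_1^2$ pairs of blocks that are kept. By the proof of Theorem 3, each costs $O(N_1^2/M)$ accesses. Steps 1 and 3 cost $O(Nd)$, and every denominator is positive because each block row keeps a block.

For the causal mask, run step 2 on the pairs of blocks strictly below the diagonal. Add the contributions of the diagonal blocks to the accumulators directly, one score at a time. This costs $O(NN_1d)$ accesses. Since $dM\le n^2\le N_1$ and $N\ge N_1^2$, that is $O(N^2/M)$. ∎
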